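\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\dist}{{\rm dist}}
\newcommand{\rk}{{\rm rank}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\ou}{\overline{u}}

\title{An exact point-type criterion for the calmness of composite rank constraint systems and its applications}
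\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Pan and Liu proved that the partial perturbation $\cS_r$ to the system $X\in\Omega$, $\rk(X)\le r$ is calm under a transversality condition. We replace transversality by a hereditary Abadie condition, which involves only tangent cones at the reference point. For real-analytic manifolds and for all spectrahedra, this condition is necessary and sufficient for the calmness of $\cS_k,\ldots,\cS_r$ at a point of any rank $k\le r$. It is also equivalent to intrinsic transversality for all these ranks. For general closed sets it yields a strictly weaker sufficient condition than the two known criteria. We use it to find the first rank at which calmness is lost for positive semidefinite block Hankel matrices and for multivariate moment matrices, to characterize exact penalization, and to obtain linear convergence of alternating projections at rank-deficient points.
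\end{abstract}

\noindent{\bf AMS:} 90C31; 49J53; 90C22

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ be the space $\mathbb{R}^{n\times m}$ $(n\le m)$ or the space $\mathbb{S}^n$ of symmetric matrices, with the Frobenius norm. Let $K$ be either $\mathbb{X}$ or the positive semidefinite (PSD) cone $\mathbb{S}^n_+$, and let $\Omega=\Xi\cap K$ for a closed set $\Xi$. For an integer $j\ge0$, write
\[
 \Lambda_j:=\{X\in K\,|\,\rk(X)\le j\},\quad \Gamma_j:=\Xi\cap\Lambda_j,\quad
 \theta_j(X):=\|X\|_*-\|X\|_{(j)}={\textstyle\sum_{i>j}}\sigma_i(X).
\]
The rank constrained problem and its difference-of-convex (DC) penalty are
\begin{equation}\label{prob}
 \min_{X\in\Gamma_j}f(X)\qquad{\rm and}\qquad\min_{X\in\Omega}\big\{f(X)+\rho\,\theta_j(X)\big\}.
\end{equation}
Their relation is governed by the partial perturbation $\cS_j(\tau):=\{X\in\Omega\,|\,\theta_j(X)=\tau\}$. This mapping is calm at $0$ for $\oX\in\Gamma_j$ when there is $\kappa>0$ such that
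\begin{equation}\label{calm}
 \dist(X,\Gamma_j)\le\kappa\,\theta_j(X)\quad\mbox{for all $X\in\Omega$ near $\oX$}.
\end{equation}

The main result of Qian, Pan and Liu \cite[Theorems 3.1 and 3.2]{QPL} is that $\cS_r$ is calm at $0$ for $\oX$ under the transversality condition
\begin{equation}\label{trans}
 [-\N_\Xi(\oX)]\cap\N_{\Lambda_r}(\oX)=\{0\}.
\end{equation}
The two choices of $K$ give their two criteria. They verified \eqref{trans} for a number of sets and every $r$. From the calmness for all ranks together they derived equivalent DC surrogates for rank regularized problems. Condition \eqref{trans} is of point type, that is, it concerns only the point $\oX$. It is far from necessary, however, and for structured matrices it can fail at every feasible point.

Several other results are available. The directional criteria of Gfrerer \cite{Gfrerer} and of Bai, Ye and Zhang \cite{BYZ} are weaker than \eqref{trans}, but are still only sufficient. Particular sets were treated by direct constructions in \cite{BiPan,QPBQ}, and the lack of a convenient necessary and sufficient criterion is noted in \cite{QPBQ}. For arbitrary affine sets, Chen, Sun and Zhang \cite{CSZ} proved a H\"older error bound. If $\Xi$ is a manifold and $\rk(\oX)=r$, then $\Gamma_r$ is locally an intersection of two manifolds, and this case is well understood. Calmness forces the intersection to be a manifold \cite{BI}, and clean intersection is equivalent to intrinsic transversality \cite{YGY2}. These results do not reach the points of rank less than $r$, where $\Lambda_r$ is singular. Such points cannot be avoided if one wants a global error bound or a global exact penalty.

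Our first contribution is an exact criterion that covers these points. It is built on the Abadie condition
\begin{equation}\label{abadie}
 \T_{\Gamma_j}(\oX)=\T_\Xi(\oX)\cap\T_{\Lambda_j}(\oX).
\end{equation}
Intersection rules of this kind were obtained under qualification conditions in \cite{LiLuo,YGY1}. For differentiable convex inequalities, the Abadie condition at all nearby points characterizes the error bound \cite{Li}, but for rank constraints it does not (Remark \ref{sharp}). We therefore impose it hereditarily. We require \eqref{abadie} for $k:=\rk(\oX)\le j\le r$, and we require the same recursively of the linear space obtained by compressing $\T_\Xi(\oX)$ to the kernel and cokernel of $\oX$. The recursion has at most $r-k$ steps. In Section \ref{sec3.1} we prove the following.
\begin{itemize}
\item If $\Omega$ is a real-analytic manifold, or a spectrahedron taken in the smallest face of $\mathbb{S}^n_+$ containing it, then $\cS_k,\ldots,\cS_r$ are all calm at $0$ for $\oX$ if and only if the hereditary Abadie condition holds. There is a corresponding statement for the faces of a polyhedron.
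\item Calmness for these ranks automatically improves to intrinsic transversality.
\item One may add an arbitrary closed constraint under a relative transversality condition. The resulting criterion contains \eqref{trans} as a special case.
\end{itemize}
When $k=r$, this characterizes the calmness of the single mapping $\cS_r$. When $k<r$, the ranks have to be taken together, because the calmness of $\cS_r$ alone is not determined by the tangent cones at $\oX$ (Remark \ref{sharp}).

The proof blows up the Schur complement once for each increase in rank. Analyticity turns the tangent conditions into identities, and a dimension count carries these identities through the successive blow-ups. The Lyapunov--Schmidt reduction used here is classical. So is the repeated passage to the kernel and cokernel, which underlies the theory of complete collineations \cite{Thaddeus}.

Our second contribution is to apply the criterion. For PSD Hankel matrices with $a+1\ge3$ block rows and symmetric blocks of size at least two, calmness holds for all $r\le a$ and fails for $r=a+1$. For PSD moment matrices of order at least two in several variables, it holds for $r\le2$ and fails for $r=3$; see Section \ref{sec3.2}. Exact penalties and alternating projections are treated in Section \ref{sec4}.

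\section{Notation and preliminaries}\label{sec2}

The symbols $\T_S$ and $\N_S$ denote the Bouligand tangent cone and the limiting normal cone to a set $S$, and $\Pi_S$ denotes a projection onto $S$. A norm without subscript is Euclidean, or the induced operator norm. Analytic means real analytic.

It is convenient to allow several rank constraints. Let $\mathbb{Y}=\mathbb{Y}_1\times\cdots\times\mathbb{Y}_q$, where each factor is a space of rectangular or symmetric matrices, possibly of size zero. Let $K=K_1\times\cdots\times K_q$, where $K_i$ is $\mathbb{Y}_i$ or, for a symmetric factor, the PSD cone. The rank of $Y\in\mathbb{Y}$ is the vector of the ranks of its blocks. Such vectors are ordered componentwise, and $|j|$ is the sum of the entries of $j$. For $j\in\mathbb{Z}_+^q$, the set $\Lambda_j:=\{Y\in K\,|\,\rk(Y)\le j\}$ is a closed cone. Section \ref{sec1} is the case $q=1$.

\subsection{Error bounds and intrinsic transversality}\label{sec2.1}

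Let $\Phi$ be an analytic mapping into $\mathbb{Y}$, defined near a point $\ou$ of a Euclidean space, with $\oY:=\Phi(\ou)\in\Lambda_j$. We consider three properties of $\Phi$ at $\ou$.
\begin{itemize}
\item[$({\rm T}_j)$] $\T_{\Phi^{-1}(\Lambda_j)}(\ou)=\{h\,|\,\Phi'(\ou)h\in\T_{\Lambda_j}(\oY)\}$.
\item[$({\rm E}_j)$] There is $\kappa>0$ with $\dist(u,\Phi^{-1}(\Lambda_j))\le\kappa\,\dist(\Phi(u),\Lambda_j)$ for all $u$ near $\ou$.
\item[$({\rm I}_j)$] There is $\gamma>0$ such that, for all $u$ near $\ou$ and all $Y\in\Lambda_j\backslash\{\Phi(u)\}$ near $\oY$,
\[
 \|\Phi'(u)^*W\|+\dist(W,\N_{\Lambda_j}(Y))\ge\gamma,\quad{\rm where}\ \ W:=\frac{\Phi(u)-Y}{\|\Phi(u)-Y\|}.
\]
\end{itemize}
The inclusion $\subseteq$ in $({\rm T}_j)$ always holds. Property $({\rm I}_j)$ is the version for mappings of the intrinsic transversality of Drusvyatskiy, Ioffe and Lewis \cite{DIL}.

A \emph{family} is an analytic mapping $\Psi(u,p)$ into $\mathbb{Y}$, defined near $(\ou,0)$, where $p$ is a Euclidean parameter. A mapping $\Phi$ is a family without parameter. A \emph{degenerate sequence of order $j$} for $\Psi$ at $\ou$ is a sequence $(u_\nu,p_\nu,Y_\nu)\to(\ou,0,\Psi(\ou,0))$ with $Y_\nu\in\Lambda_j\backslash\{\Psi(u_\nu,p_\nu)\}$, together with normals $N_\nu\in\N_{\Lambda_j}(Y_\nu)$ and a unit vector $W$, such that
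\[
 \frac{\Psi(u_\nu,p_\nu)-Y_\nu}{\|\Psi(u_\nu,p_\nu)-Y_\nu\|}\to W,\qquad N_\nu\to W,\qquad D_u\Psi(\ou,0)^*W=0.
\]
By compactness, $({\rm I}_j)$ holds if and only if $\Phi$ has no such sequence. The next lemma is standard (cf.\ \cite{DIL}).

\begin{lemma}\label{ekeland}
$({\rm I}_j)$ implies $({\rm E}_j)$.
\end{lemma}
\begin{proof}
If $({\rm E}_j)$ fails, there are $u_\nu\to\ou$ such that $d_\nu:=\dist(u_\nu,\Phi^{-1}(\Lambda_j))>0$ and $\varepsilon_\nu:=2\,\dist(\Phi(u_\nu),\Lambda_j)/d_\nu\to0$. Let $B$ be a small closed ball around $\ou$. Apply Ekeland's principle to $\psi(u,Y):=\|\Phi(u)-Y\|$ on $B\times\Lambda_j$, starting from $(u_\nu,\Pi_{\Lambda_j}(\Phi(u_\nu)))$. This gives a point $(u'_\nu,Y_\nu)$, within $d_\nu/2$ of the starting point, that minimizes $\psi+\varepsilon_\nu\|\cdot-(u'_\nu,Y_\nu)\|$. Since $\Phi(u'_\nu)\notin\Lambda_j$, the function $\psi$ is smooth there. The optimality condition shows that both terms in $({\rm I}_j)$ are at most $\varepsilon_\nu$ at $(u'_\nu,Y_\nu)$.
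\end{proof}

\subsection{Schur complements and tangent cones}\label{sec2.2}

Fix $\oY\in K$ of rank $k$. Let the columns of $U_i$ and $V_i$ be orthonormal bases of $\ker\oY_i^{\mathbb{T}}$ and $\ker\oY_i$, with $U_i=V_i$ for symmetric factors. The \emph{compression}
\[
 \cC_{\oY}(H):=(U_i^{\mathbb{T}}H_iV_i)_{i=1}^q
\]
maps $\mathbb{Y}$ onto a space $\mathbb{Y}'$ of the same kind, with the same factors designated as PSD. We denote its rank sets by $\Lambda'_j$. In orthonormal bases adapted to these kernels, write each block of a point near $\oY$ as $\big(\begin{smallmatrix}Y_{11}&Y_{12}\\ Y_{21}&Y_{22}\end{smallmatrix}\big)$, where $Y_{22}$ is the compression. Let $\Theta(Y)\in\mathbb{Y}'$ consist of the Schur complements $Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$. Then $\Theta$ is an analytic submersion with $\Theta(\oY)=0$ and $\Theta'(\oY)=\cC_{\oY}$.

\begin{lemma}\label{schur}
Let $j\ge k$.
\begin{itemize}
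\item[(i)] Near $\oY$ we have $\Lambda_j=\Theta^{-1}(\Lambda'_{j-k})$, and $\T_{\Lambda_j}(\oY)=\cC_{\oY}^{-1}(\Lambda'_{j-k})$. Moreover,
\[
 \dist(Y,\Lambda_j)=(1+o(1))\,\dist(\Theta(Y),\Lambda'_{j-k})\quad{\rm as}\ Y\to\oY.
\]
\item[(ii)] If a family $\Psi$ with $\Psi(\ou,0)=\oY$ has a degenerate sequence of order $j$ at $\ou$, then $\Theta\circ\Psi$ has one of order $j-k$.
\end{itemize}
\end{lemma}
\begin{proof}
Near $\oY$ we have $\rk(Y)=k+\rk(\Theta(Y))$. In a PSD factor $Y_{11}\succ0$, so the block is PSD exactly when its Schur complement is. Replacing $Y_{22}$ by the Schur complement is a local diffeomorphism of $\mathbb{Y}$ whose derivative at $\oY$ is the identity. It carries $\Lambda_j$ locally onto the product of a linear space with $\Lambda'_{j-k}$. This proves (i), and also $\N_{\Lambda_j}(Y)=\Theta'(Y)^*\N_{\Lambda'_{j-k}}(\Theta(Y))$.

For (ii), write $N_\nu=\Theta'(Y_\nu)^*N'_\nu$ accordingly. Since $\cC_{\oY}\cC_{\oY}^*$ is the identity, $N'_\nu\to W':=\cC_{\oY}W$ and $W=\cC_{\oY}^*W'$. Hence $\|W'\|=1$ and $D_u(\Theta\circ\Psi)(\ou,0)^*W'=0$. By strict differentiability, the direction of $\Theta(\Psi(u_\nu,p_\nu))-\Theta(Y_\nu)$ tends to $W'$.
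\end{proof}

For a family with $\Psi(\ou,0)=\oY$, set
\[
 \cA:=\cC_{\oY}\circ D_u\Psi(\ou,0)\quad{\rm and}\quad\cL:={\rm Range}(\cA)\subseteq\mathbb{Y}'.
\]
We call $\cL$ the \emph{derived space} at $\ou$. For a mapping $\Phi$, the right-hand side of $({\rm T}_j)$ is $\cA^{-1}(\Lambda'_{j-k})$.

\begin{lemma}\label{linearize}
Suppose that $\Phi$ satisfies $({\rm E}_j)$ at $\ou$ with constant $\kappa$. Then $({\rm T}_j)$ holds, and
\begin{equation}\label{Lbound}
 \dist(v,\cL\cap\Lambda'_{j-k})\le\kappa\|\cA\|\,\dist(v,\Lambda'_{j-k})\quad\mbox{for all }v\in\cL.
\end{equation}
If $j=k$, then every nonzero singular value of $\cA$ is at least $1/\kappa$.
\end{lemma}
\begin{proof}
Let $T:=\T_{\Phi^{-1}(\Lambda_j)}(\ou)$. Apply $({\rm E}_j)$ at $\ou+th$, divide by $t$, and let $t\downarrow0$. Lemma \ref{schur}(i) gives $\dist(h,T)\le\kappa\,\dist(\cA h,\Lambda'_{j-k})$ for all $h$. This implies $({\rm T}_j)$. It implies \eqref{Lbound} because $\cA T\subseteq\cL\cap\Lambda'_{j-k}$. For $j=k$ it reads $\dist(h,\ker\cA)\le\kappa\|\cA h\|$.
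\end{proof}

Next we recall the Lyapunov--Schmidt reduction. By the inverse function theorem,
\[
 y:=\Pi_{\cL}\,\Theta(\Psi(u,p)),\qquad z:=\Pi_{\ker\cA}(u-\ou)
\]
and $p$ form analytic coordinates centered at $(\ou,0)$. In these coordinates $\Theta\circ\Psi$ takes the \emph{normal form}
\begin{equation}\label{normal}
 G(y,z,p)=y+g(y,z,p),\qquad g(y,z,p)\in\cL^\perp,\quad g(0)=0,\quad D_{(y,z)}g(0)=0.
\end{equation}
We call $\varphi(z,p):=g(0,z,p)$ the \emph{obstruction}. The family is \emph{unobstructed} at $\ou$ if $\varphi$ vanishes identically near the origin.

\begin{lemma}\label{unob}
Let $Z:=\Psi^{-1}(\Lambda_k)$ and $c:=\dim\cL$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Psi$ is unobstructed at $\ou$;
\item[(ii)] near $(\ou,0)$, the set $Z$ is a submanifold of codimension $c$;
\item[(iii)] every neighborhood of $(\ou,0)$ contains a nonempty submanifold of codimension $c$ that lies in $Z$.
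\end{itemize}
For a family without parameter, they are also equivalent to $({\rm T}_k)$.
\end{lemma}
\begin{proof}
Locally $Z=\{y=0,\ \varphi(z,p)=0\}$, so (i)$\Rightarrow$(ii)$\Rightarrow$(iii). A submanifold as in (iii) is open in $\{y=0\}$, and the identity theorem then gives (i). Without parameter, $({\rm T}_k)$ says that every vector of $\ker\cA$ is tangent to $\{\varphi=0\}$ at the origin. By Lemma \ref{rigid} in the Appendix, this is equivalent to (i).
\end{proof}

Passing from $\Psi$ to $G$ shifts all ranks by $k$. By Lemma \ref{schur}, it preserves $({\rm T}_j)$, $({\rm E}_j)$ and the existence of a degenerate sequence. It also preserves unobstructedness at every point $u$ near $\ou$ with $\Psi(u,0)\in K$. Indeed, with $j=\rk(\Psi(u,0))$, Lemma \ref{unob}(ii) involves only the set $\Psi^{-1}(\Lambda_j)$ and the codimension of $D_u\Psi(u,0)^{-1}\big(\T_{\Lambda_j}(\Psi(u,0))\big)$. Neither changes under composition with the submersion $\Theta$.

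\section{Calmness of the mappings $\cS_j$ and examples}\label{sec3}

We first prove the criterion and then apply it to two classes of structured matrices.

\subsection{Calmness of the mappings $\cS_j$}\label{sec3.1}

\begin{definition}\label{HA}
Let $\Phi(\ou)\in\Lambda_r$ have rank $k$, and let $\cL$ be the derived space. The mapping $\Phi$ satisfies the hereditary Abadie condition $({\rm H}_r)$ at $\ou$ if
\begin{itemize}
\item[(a)] $({\rm T}_j)$ holds at $\ou$ for all $k\le j\le r$, and
\item[(b)] the inclusion $\cL\to\mathbb{Y}'$ satisfies $({\rm H}_{r-k})$ at every nonzero $v\in\cL\cap\Lambda'_{r-k}$.
\end{itemize}
\end{definition}

In (b) the gap $|r-k|$ is replaced by the smaller number $|r-k-\rk(v)|$, and (b) is void when $k=r$. So the definition is well founded. Part (b) depends only on $\Phi(\ou)$ and $\Phi'(\ou)$.

Our main tool is the following construction. Let $G$ be an unobstructed normal form \eqref{normal}. Its \emph{blow-up} is the family with variable $v\in\cL$ and parameter $\pi=(t,z,p)$ given by
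\[
 \widetilde G(v,\pi):=v+\int_0^1D_yg(stv,z,p)\,v\,ds.
\]
It is analytic near $\cL\times\{0\}$. Since $g(0,z,p)=0$ and $D_yg(0)=0$, we have
\begin{equation}\label{blow}
 t\,\widetilde G(v,\pi)=G(tv,z,p)\quad{\rm and}\quad\widetilde G(v,0)=v.
\end{equation}
Thus $\widetilde G$ is a deformation of the inclusion of $\cL$. From here to the end of the proof of Theorem \ref{main}, we omit the primes on the rank sets in the target space of $G$.

\begin{lemma}\label{lift}
If an unobstructed normal form $G$ has a degenerate sequence of order $j$ at the origin, then $\widetilde G$ has one at some nonzero $v_0\in\cL\cap\Lambda_j$.
\end{lemma}
\begin{proof}
Let $(y_\nu,z_\nu,p_\nu,Y_\nu)$, $N_\nu$ and $W$ be the given data. By \eqref{normal}, $W\perp\cL$. Put $t_\nu:=\max\{\|y_\nu\|,\|Y_\nu\|\}$. This number is positive, since otherwise $G(y_\nu,z_\nu,p_\nu)=0=Y_\nu$. Along a subsequence,
\[
 v_\nu:=y_\nu/t_\nu\to v_0\in\cL,\qquad Y_\nu/t_\nu\to Y_0\in\Lambda_j,\qquad\max\{\|v_0\|,\|Y_0\|\}=1.
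\]
As $\Lambda_j$ is a cone, $N_\nu\in\N_{\Lambda_j}(Y_\nu/t_\nu)$ and $\langle N_\nu,Y_\nu\rangle=0$. Hence $W\perp Y_0$.

Let $\pi_\nu:=(t_\nu,z_\nu,p_\nu)\to0$. By \eqref{blow}, the vectors $\widetilde G(v_\nu,\pi_\nu)-Y_\nu/t_\nu$ converge to $v_0-Y_0$, and their directions converge to $W$. So $v_0-Y_0$ is a multiple of $W$. It is also orthogonal to $W$, and therefore $v_0=Y_0\ne0$. Then $(v_\nu,\pi_\nu,Y_\nu/t_\nu)$, with the same $N_\nu$ and $W$, is a degenerate sequence for $\widetilde G$ at $v_0$.
\end{proof}

The blow-up moves a degenerate sequence to a point of higher rank. To repeat this step we must know that the blow-up is again unobstructed, and this is the main point of the next proof.

\begin{proposition}\label{deform}
Let $\Psi$ be a family with $\Psi(\ou,0)\in\Lambda_r$ of rank $k$. Suppose that
\begin{itemize}
\item[(a)] $\Psi(\cdot,0)$ satisfies $({\rm E}_j)$ at $\ou$ for all $k\le j\le r$;
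\item[(b)] $\Psi$ is unobstructed at every $u$ near $\ou$ with $\Psi(u,0)\in\Lambda_r$.
\end{itemize}
Then $\Psi$ has no degenerate sequence at $\ou$ of any order $j$ with $k\le j\le r$.
\end{proposition}
\begin{proof}
We use induction on $|r-k|$, for all families and all spaces $\mathbb{Y}$. We may assume that $\Psi=G$ is in normal form, with $u=(y,z)$ and $k=0$. By (b), the blow-up $\widetilde G$ is defined. We claim that $\widetilde G$ satisfies (a) and (b) at every nonzero $v_0\in\cL\cap\Lambda_r$. Since $|r-\rk(v_0)|<|r|$, the induction hypothesis and Lemma \ref{lift} then finish the proof. When $r=0$ there is no such $v_0$, and Lemma \ref{lift} alone suffices.

Hypothesis (a) for $\widetilde G$ follows from \eqref{Lbound} and \eqref{blow}. For (b), fix any nonzero $v_0\in\cL\cap\Lambda_r$, and put
\[
 j:=\rk(v_0)\quad{\rm and}\quad c:=\dim\cC_{v_0}(\cL).
\]
Thus $c$ is the dimension of the derived space of $\widetilde G$ at $v_0$. By Lemma \ref{linearize}, $G(\cdot,0)$ satisfies $({\rm T}_j)$ at the origin, so $(v_0,0)$ is tangent to $G(\cdot,0)^{-1}(\Lambda_j)$. Hence there are $t_\nu\downarrow0$, $v_\nu\to v_0$ and $z_\nu\to0$ such that $u_\nu:=(t_\nu v_\nu,z_\nu)$ satisfies $G(u_\nu,0)\in\Lambda_j$. By \eqref{blow}, $Y_\nu:=G(u_\nu,0)/t_\nu\to v_0$. So $\rk(Y_\nu)=j$ for large $\nu$. Along a subsequence, the bases defining $\cC_{Y_\nu}$ converge to bases defining $\cC_{v_0}$. Then
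\[
 \cA_\nu:=\cC_{Y_\nu}\circ D_uG(u_\nu,0)\ \longrightarrow\ \big[(y,z)\mapsto\cC_{v_0}(y)\big],
\]
and the limit has rank $c$. The bound $({\rm E}_j)$ for $G(\cdot,0)$ holds on a neighborhood of the origin, so it holds at $u_\nu$, for all large $\nu$, with one constant $\kappa$. By Lemma \ref{linearize}, $\cA_\nu$ has no singular value in $(0,1/\kappa)$. Therefore $\cA_\nu$ has rank exactly $c$ for large $\nu$.

By (b) and Lemma \ref{unob}, the set $G^{-1}(\Lambda_j)$ is a submanifold of codimension $c$ near $(u_\nu,0)$. On $\{t>0\}$, the set $\widetilde G^{-1}(\Lambda_j)$ is its preimage under the submersion $(v,t,z,p)\mapsto(tv,z,p)$. So $\widetilde G^{-1}(\Lambda_j)$ is a submanifold of codimension $c$ near $(v_\nu,t_\nu,z_\nu,0)$. These points converge to $(v_0,0)$. By Lemma \ref{unob}(iii), $\widetilde G$ is unobstructed at $v_0$. As $v_0$ was arbitrary, the claim follows.
\end{proof}

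We can now prove the main result.

\begin{theorem}\label{main}
Let $\Phi$ be analytic near $\ou$, and let $\Phi(\ou)\in\Lambda_r$ have rank $k$. The following are equivalent at $\ou$:
\begin{itemize}
\item[(i)] the hereditary Abadie condition $({\rm H}_r)$ holds;
\item[(ii)] the error bound $({\rm E}_j)$ holds for all $k\le j\le r$;
\item[(iii)] the intrinsic transversality $({\rm I}_j)$ holds for all $k\le j\le r$.
\end{itemize}
\end{theorem}
\begin{proof}
We use induction on $|r-k|$. When $r=k$, the arguments below do not call on the induction hypothesis. Lemma \ref{ekeland} gives (iii)$\Rightarrow$(ii).

\medskip\noindent
{\bf(ii)$\Rightarrow$(i).} Lemma \ref{linearize} gives Definition \ref{HA}(a). By \eqref{Lbound}, the inclusion of $\cL$ satisfies (ii), with $r-k$ in place of $r$, at each point considered in Definition \ref{HA}(b). The induction hypothesis gives $({\rm H}_{r-k})$ there.

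\medskip\noindent
{\bf(i)$\Rightarrow$(iii).} We may assume that $\Phi=G(y,z)$ is in normal form and that $k=0$. Definition \ref{HA}(a) then reads
\begin{equation}\label{Tnormal}
 \T_{G^{-1}(\Lambda_j)}(0)=(\cL\cap\Lambda_j)\times\ker\cA\quad\mbox{for all }0\le j\le r.
\end{equation}
By the case $j=0$ and Lemma \ref{unob}, $G$ is unobstructed. Let $\widetilde G(v,\pi)$, with $\pi=(t,z)$, be its blow-up. In view of Lemma \ref{lift}, it suffices to verify the hypotheses of Proposition \ref{deform} for $\widetilde G$ at every nonzero $v_0\in\cL\cap\Lambda_r$. Hypothesis (a) follows from Definition \ref{HA}(b) and the induction hypothesis. It remains to show that $\widetilde G$ is unobstructed at every such $v_0$.

Let $j:=\rk(v_0)$. Let $(y',w,\pi)$ be the coordinates of the normal form of $\widetilde G$ at $v_0$, and let $\varphi(w,\pi)$ be the obstruction. Near $(v_0,0)$,
\begin{equation}\label{zeroset}
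 \widetilde G^{-1}(\Lambda_j)=\{y'=0,\ \varphi(w,\pi)=0\}.
\end{equation}
The function $\varphi(\cdot,0)$ is the obstruction of the inclusion of $\cL$ at $v_0$. That inclusion satisfies $({\rm T}_j)$ at $v_0$, so $\varphi(\cdot,0)\equiv0$ by Lemma \ref{unob}. Thus, for each small $w$, the point with coordinates $(0,w,0)$ is $(v(w),0)$ for some $v(w)\in\cL\cap\Lambda_j$.

Fix such a $w$, and fix any $(t,z)$ with $t>0$. By \eqref{Tnormal}, the vector $(tv(w),z)$ is tangent to $G^{-1}(\Lambda_j)$. So there are $t_\nu\downarrow0$ and $(v_\nu,z_\nu)\to(v(w),z)$ with $G(t_\nu tv_\nu,t_\nu z_\nu)\in\Lambda_j$. By \eqref{blow}, $\widetilde G(v_\nu,t_\nu(t,z_\nu))\in\Lambda_j$. By \eqref{zeroset},
\[
 \varphi\big(w_\nu,t_\nu(t,z_\nu)\big)=0\quad\mbox{for some sequence }w_\nu\to w.
\]
Lemma \ref{rigid} in the Appendix, applied with the open set $\{t>0\}$, gives $\varphi\equiv0$.
\end{proof}

We return to the setting of Section \ref{sec1}. If $\Xi$ is an analytic submanifold near $\oX$, we say that it has one of the above properties at $\oX$ when a local analytic parametrization has it. Then $({\rm T}_j)$ is the rule \eqref{abadie}, and the derived space is $\cC_{\oX}(\T_\Xi(\oX))$.

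\begin{theorem}\label{calmness}
Let $\Omega=\Xi\cap K$, and let $\oX\in\Gamma_r$ have rank $k$. Suppose that $\Xi$ is an analytic submanifold near $\oX$.
\begin{itemize}
\item[(i)] If $\Xi$ satisfies $({\rm H}_r)$ at $\oX$, then $\cS_k,\ldots,\cS_r$ are calm at $0$ for $\oX$.
\item[(ii)] The converse holds if $K=\mathbb{X}$, and more generally if there is $\kappa_0\ge0$ such that
\begin{equation}\label{qual}
 \dist(X,\Omega)\le\kappa_0\,\dist(X,K)\quad\mbox{for all $X\in\Xi$ near $\oX$}.
\end{equation}
\item[(iii)] Suppose that $\Xi$ satisfies $({\rm H}_r)$ at $\oX$. Let $\Delta$ be any closed set containing $\oX$ with
\begin{equation}\label{relative}
 [-\N_\Delta(\oX)]\cap\big[\N_\Xi(\oX)+\N_{\Lambda_r}(\oX)\big]=\{0\}.
\end{equation}
Then the mapping $\cS_r$ associated with $\Delta\cap\Xi\cap K$ is calm at $0$ for $\oX$.
\end{itemize}
\end{theorem}
\begin{proof}
A parametrization is locally bi-Lipschitz, so $({\rm E}_j)$ means that
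\begin{equation}\label{EXi}
 \dist(X,\Gamma_j)\le\kappa\,\dist(X,\Lambda_j)\quad\mbox{for all $X\in\Xi$ near $\oX$}.
\end{equation}
On $K$ we have $\dist(\cdot,\Lambda_j)\le\theta_j\le\sqrt n\,\dist(\cdot,\Lambda_j)$. So the calmness \eqref{calm} is equivalent to \eqref{EXi} restricted to $X\in\Omega$, and (i) follows from Theorem \ref{main}.

Under \eqref{qual}, every $X\in\Xi$ near $\oX$ satisfies $\|X-\Pi_\Omega(X)\|\le\kappa_0\dist(X,\Lambda_j)$. Applying the restricted bound at $\Pi_\Omega(X)$ gives \eqref{EXi} with constant $\kappa_0+\kappa(1+\kappa_0)$. Hence, for each $j$, calmness is equivalent to $({\rm E}_j)$. Now (ii) follows from Theorem \ref{main}.

For (iii), project onto $\Xi$ and use \eqref{EXi}. This gives $\dist(X,\Gamma_r)\le(1+\kappa)[\dist(X,\Xi)+\dist(X,\Lambda_r)]$ for all $X$ near $\oX$. By \cite[Section 3.1]{IO}, this inequality implies $\N_{\Gamma_r}(\oX)\subseteq\N_\Xi(\oX)+\N_{\Lambda_r}(\oX)$. So \eqref{relative} yields $[-\N_\Delta(\oX)]\cap\N_{\Gamma_r}(\oX)=\{0\}$. Two closed sets with this property satisfy a local error bound \cite{Kruger}: for some $\kappa_1$, we have $\dist(X,\Delta\cap\Gamma_r)\le\kappa_1\dist(X,\Gamma_r)$ for all $X\in\Delta$ near $\oX$. Together with (i), this proves (iii).
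\end{proof}

The set $\Xi=\mathbb{X}$ satisfies $({\rm H}_r)$ everywhere, since all its derived spaces are full matrix spaces. For this choice, \eqref{relative} is the condition \eqref{trans} for the set $\Delta$. So Theorem \ref{calmness}(iii) contains both criteria of \cite{QPL}, and Remark \ref{fail} shows that it is strictly more general. For spectrahedra and polyhedra, no assumption like \eqref{qual} is needed.

\begin{corollary}\label{convex}
Let $\oX\in\Gamma_r$ have rank $k$.
\begin{itemize}
\item[(i)] Let $\Omega=\Xi\cap\mathbb{S}^n_+$ with $\Xi$ affine. Let the columns of $P$ be an orthonormal basis for the range of an element of $\Omega$ of maximal rank, and put $\Xi':=\{Z\,|\,PZP^{\mathbb{T}}\in\Xi\}$. Then $\cS_k,\ldots,\cS_r$ are calm at $0$ for $\oX$ if and only if $\Xi'$ satisfies $({\rm H}_r)$ at $P^{\mathbb{T}}\oX P$.
\item[(ii)] Let $\Omega\subseteq\mathbb{X}$ be a polyhedron, given by affine inequalities, and let $\ell_i\ge0$ $(i=1,\ldots,s)$ be those active at $\oX$. The mappings $\cS_k,\ldots,\cS_r$ associated with every face of $\Omega$ containing $\oX$ are calm at $0$ for $\oX$ if and only if $X\mapsto(X,\ell_1(X),\ldots,\ell_s(X))$ satisfies $({\rm H}_{(r,1,\ldots,1)})$ at $\oX$, for the cone $\mathbb{X}\times\mathbb{R}^s_+$.
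\end{itemize}
\end{corollary}
\begin{proof}
(i) By convexity, the range of every element of $\Omega$ lies in the range of $P$. So $Z\mapsto PZP^{\mathbb{T}}$ is an isometry from the PSD part of $\Xi'$ onto $\Omega$, and it preserves each $\theta_j$. We may therefore assume that $\Xi$ contains some $X_0\succeq\mu I$ with $\mu>0$. For $X\in\Xi$ near $\oX$ and $t:=\dist(X,K)/\mu$, the point $(1-t)X+tX_0$ lies in $\Omega$. Thus \eqref{qual} holds, and Theorem \ref{calmness} applies.

(ii) An order $(j,\epsilon)$ with $\epsilon\in\{0,1\}^s$ selects the face $F$ on which $\ell_i=0$ whenever $\epsilon_i=0$. Every face containing $\oX$ arises in this way. By Hoffman's bound for linear systems, $({\rm E}_{(j,\epsilon)})$ is equivalent to a local bound $\dist(X,F\cap\Lambda_j)\le\kappa[\dist(X,F)+\dist(X,\Lambda_j)]$. By projection onto $F$, this is equivalent to \eqref{calm} for $F$. Now apply Theorem \ref{main}.
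\end{proof}

\begin{remark}\label{sharp}\rm
The three features of Theorem \ref{main} that may look restrictive are all needed. Here $K=\mathbb{X}$.

\medskip\noindent
{\bf(a)} \emph{The ranks must be taken together.} For $\epsilon\in\{0,1\}$, consider the analytic surfaces
\[
 \Omega_\epsilon:=\left\{\begin{pmatrix}1+z&0&0\\0&y&z^2\\0&\epsilon z^2&y\end{pmatrix}\ \Bigg|\ y,z\in\mathbb{R}\right\}\quad{\rm near}\ \ \oX={\rm Diag}(1,0,0).
\]
In both cases $\Gamma_1=\{\oX\}$ locally, while $\Gamma_2=\{y=\pm\epsilon z^2\}$. So the two surfaces have the same tangent space, the same derived space and the same cones $\T_{\Gamma_j}(\oX)$ for all $j$. On $\Omega_1$ we have $\sigma_3=\min|y\pm z^2|$, so $\cS_2$ is calm. On $\Omega_0$, the points with $y=z^3>0$ have $\sigma_3\le z^4$ and distance at least $z^3$ from $\Gamma_2$, so $\cS_2$ is not calm.

\medskip\noindent
{\bf(b)} \emph{Definition \ref{HA}(b) cannot be dropped.} Let $\Omega$ consist of the matrices $\big(\begin{smallmatrix}y&z\\ z^3&y\end{smallmatrix}\big)$, so that $\Gamma_1=\{y=\pm z^2\}$. At the origin \eqref{abadie} holds for $j=0$ and $j=1$; for $j=1$ both sides are the line $y=0$ in the tangent plane. At the other points of $\Gamma_1$ it holds because $y^2-z^4$ has nonzero gradient. But for $y=0$ we have $\sigma_2=|z|^3$, while the distance to $\Gamma_1$ has order $z^2$.

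\medskip\noindent
{\bf(c)} \emph{Analyticity cannot be weakened to $C^\infty$.} The curve ${\rm Diag}(1+z,e^{-1/z^2}\sin(1/z))$ satisfies $({\rm H}_1)$ at $z=0$, since the zeros of its second entry accumulate from both sides. Midway between consecutive zeros, the distance to $\Gamma_1$ has order $z^2$, while $\sigma_2\le e^{-1/z^2}$.
\end{remark}

\subsection{Some examples}\label{sec3.2}

In this part $K$ is the PSD cone, and $\Xi=\cH$ is a linear space of quadratic forms on a vector space, containing a positive definite form. By the proofs of Theorem \ref{calmness} and Corollary \ref{convex}, the calmness of $\cS_j$ is equivalent to $({\rm E}_j)$. By homogeneity, calmness for $\oX=0$ is the global bound
\begin{equation}\label{global}
 \dist(X,\Gamma_r)\le\kappa\,{\textstyle\sum_{i>r}}\lambda_i(X)\quad\mbox{for all }X\in\Omega.
\end{equation}
None of our conditions depends on the basis in which forms are written as matrices. The derived space at $X$ is the space $\cH|_U$ of restrictions to $U=\ker X$. At $X=0$ each $({\rm T}_j)$ is trivial and the derived space is $\cH$. So it suffices to verify $({\rm H}_r)$ at the nonzero points of $\Gamma_r$.

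\begin{lemma}\label{add}
Let $X\in\Omega$ have rank $k$ and kernel $U$. Suppose that $({\rm T}_k)$ holds at $X$, and that the restrictions of the elements of $\Gamma_s$ are dense in $\cH|_U\cap\Lambda'_s$. Then $({\rm T}_{k+s})$ holds at $X$.
\end{lemma}
\begin{proof}
Since $\Gamma_k+\Gamma_s\subseteq\Gamma_{k+s}$, the closed cone $\T_{\Gamma_{k+s}}(X)$ contains $\{H\in\cH\,|\,H|_U=0\}+\Gamma_s$. This set is dense in $\{H\in\cH\,|\,H|_U\in\Lambda'_s\}$.
\end{proof}

\begin{example}\label{hankel}
Let $\Omega$ be the cone of PSD block Hankel matrices $(H_{i+l})_{i,l=0}^a$ with blocks in $\mathbb{S}^m$, where $a,m\ge2$. For every $r\le a$, the mapping $\cS_r$ is calm at $0$ for all points of $\Gamma_r$, and \eqref{global} holds. Both statements fail for $r=a+1$.
\end{example}
\begin{proof}
We work in a class that is closed under taking derived spaces. Let $P_b$ be the space of forms of degree $b$ in $x_0,x_1$, and let $E=P_{a_1}\times\cdots\times P_{a_m}$ with $a_i\ge0$. Let $\cH(E)$ consist of the quadratic forms $f\mapsto\sum_{i,l}\mu_{il}(f_if_l)$, where $\mu_{il}=\mu_{li}$ is a linear functional on $P_{a_i+a_l}$. Block Hankel matrices correspond to $a_i=a$ for all $i$. Counting the functionals gives
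\begin{equation}\label{dim}
 \dim\cH(E)=(m+1){\textstyle\sum_i}a_i+m(m+1)/2.
\end{equation}
An \emph{atom} is a form $f\mapsto(c^{\mathbb{T}}f(p))^2$ with $c\in\mathbb{R}^m$ and $0\ne p\in\mathbb{R}^2$.

\medskip\noindent
{\bf Step 1: a PSD element of rank $s$ is a sum of $s$ atoms.} A symmetric matrix $F$ of univariate real polynomials that is PSD at every real point is a sum of terms $ff^{\mathbb{T}}$ with polynomial vectors $f$ \cite{CLR}. Necessarily $2\deg f_i\le\deg F_{ii}$. The atoms form a closed cone of PSD forms, so their convex hull is closed. By duality, every PSD element of $\cH(E)$ is therefore a sum of atoms. Subtract the largest multiple of one nonzero summand that leaves a PSD form. This lowers the rank by one, and we repeat.

\medskip\noindent
{\bf Step 2: derived spaces.} Suppose that all $a_i\ge1$, and take a nonzero atom given by $(c,p)$. Among the indices with $c_i\ne0$, choose $i$ with $a_i$ maximal. For the other indices $l$ with $c_l\ne0$, choose $h_l\in P_{a_i-a_l}$ with $h_l(p)=c_l/c_i$. Taking $f_i+\sum_lh_lf_l$ as the new $i$th component preserves $\cH(E)$ and the set of atoms, and it turns our atom into $c_i^2f_i(p)^2$. The kernel now consists of those $f$ for which $f_i$ is divisible by the linear form vanishing at $p$. Division identifies it with the space $E'$ in which $a_i$ is lowered by one. Restriction maps $\cH(E)$ onto $\cH(E')$. It maps atoms to atoms, and its image contains all atoms at points not proportional to $p$.

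Now let $X$ be PSD of rank $k\le\min_ia_i$, and apply this successively to its $k$ atoms. The derived space at $X$ is then some $\cH(E')$ with $\sum_ia'_i=\sum_ia_i-k$ and $\min_ia'_i\ge\min_ia_i-k$. The restricted atoms are dense among the atoms of $E'$.

\medskip\noindent
{\bf Step 3: tangent rules.} Consider the mapping
\[
 (c_\nu,\tau_\nu)_{\nu=1}^k\ \mapsto\ \Big[f\mapsto{\textstyle\sum_{\nu=1}^k}(c_\nu^{\mathbb{T}}f(1,\tau_\nu))^2\Big]
\]
from $\mathbb{R}^{(m+1)k}$ to $\Gamma_k$. It is an immersion where the $\tau_\nu$ are distinct and the $c_\nu$ are nonzero. Indeed, $a_i+a_l\ge2k$, so by Hermite interpolation a vector in the kernel of its derivative satisfies $\dot c_\nu c_\nu^{\mathbb{T}}+c_\nu\dot c_\nu^{\mathbb{T}}=0$ and $\dot\tau_\nu c_\nu c_\nu^{\mathbb{T}}=0$, and hence vanishes. Thus $\Gamma_k$ contains manifolds of dimension $(m+1)k$ arbitrarily close to $X$. By \eqref{dim}, their codimension is $\dim\cH(E')$. Lemma \ref{unob} gives $({\rm T}_k)$, and Lemma \ref{add} gives $({\rm T}_j)$ for all $j\ge k$. By Step 2 and induction on $r$, condition $({\rm H}_r)$ holds throughout $\Gamma_r$ whenever $r\le\min_ia_i$. Theorem \ref{calmness} gives the first assertion.

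\medskip\noindent
{\bf Step 4: failure for $r=a+1$.} Let $X(f)=\sum_{\nu=1}^af_1(1,\nu)^2$. Its derived space is $\cL=\cH(P_0\times P_a^{m-1})$. If $({\rm E}_{a+1})$ held at $X$, then Lemma \ref{linearize}, applied twice, would give $({\rm T}_1)$ for $\cL$ at the form $f_1^2$. So $f_1\eta(f_2)$ would be a tangent direction of $\cL\cap\Lambda'_1$ for every functional $\eta$ on $P_a$. The nearby elements of $\cL\cap\Lambda'_1$ have the form $(\xi_1f_1+\xi_2(f_2)+\cdots)^2$, with $\xi_1$ near $1$ and
\[
 \xi_2(x_0^a)\,\xi_2(x_0^{a-2}x_1^2)=\xi_2(x_0^{a-1}x_1)^2.
\]
A tangent $\eta$ must satisfy the same homogeneous equation, which is a contradiction.
\end{proof}

For the second example, let $R_a$ be the space of forms of degree $a$ in $x_0,\ldots,x_d$. Let $\cH$ consist of the quadratic forms $H_\mu(f)=\mu(f^2)$ on $R_a$, where $\mu$ is a linear functional on $R_{2a}$. On setting $x_0=1$, these become the moment matrices $(\mu_{\alpha+\beta})_{|\alpha|,|\beta|\le a}$ in $d$ variables. Write $e_p(f):=f(p)^2$.

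\begin{example}\label{moment}
Let $\Omega$ be the cone of PSD moment matrices, with $a,d\ge2$. For $r=1$ and $r=2$, the mapping $\cS_r$ is calm at $0$ for all points of $\Gamma_r$, and \eqref{global} holds. Both statements fail for $r=3$.
\end{example}
\begin{proof}
{\bf Step 1: $({\rm T}_k)$ at a point $X$ of rank $k\in\{1,2\}$.} By Lemma \ref{flat} in the Appendix, $X=\sum_{i=1}^ke_{p_i}$. We may take the $p_i$ to be the first $k$ coordinate vectors. Then $U=\ker X$ is spanned by the monomials in which $x_0,\ldots,x_{k-1}$ have exponents at most $a-1$. Every monomial of degree $2a$ is a product of two monomials of degree $a$ whose exponents differ by at most one. Hence the products of elements of $U$ span the monomials in which $x_0,\ldots,x_{k-1}$ have exponents at most $2a-2$. This span is the space of forms whose gradient vanishes at each $p_i$. So $H_\mu|_U=0$ implies $\mu(F)=\sum_i\nabla F(p_i)^{\mathbb{T}}h_i$ for some vectors $h_i$. Then $H_\mu$ is the velocity of the curve $\sum_ie_{p_i+th_i}$ in $\Gamma_k$.

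\medskip\noindent
{\bf Step 2: the derived space when $k=1$.} Let $\xi^2\in\cH|_U$, where $\xi\ne0$ is a linear functional on $U$. The forms $(x_0+L)^{a-1}x_i$, with $i\ge1$ and $L$ linear in $x_1,\ldots,x_d$, span $U$. After a change of coordinates fixing $p_1$, we may thus assume that $\xi(x_0^{a-1}x_1)\ne0$. Set $x_0=1$. The moment structure gives
\begin{equation}\label{binom}
 \xi(x_1)\xi(x_1x_i)=\xi(x_1^2)\xi(x_i),\qquad
 \xi(x_1)\xi(x_ix^\beta)=\xi(x_1x_i)\xi(x^\beta)\quad(1\le|\beta|<a).
\end{equation}
These equations determine $\xi$ recursively from its values on $x_1,\ldots,x_d,x_1^2$. Therefore
\begin{equation}\label{param}
 \xi(x^\alpha)=c\,\tau^{|\alpha|-1}w^\alpha\quad(1\le|\alpha|\le a),\qquad c\ne0,\quad\tau\in\mathbb{R},\quad w=(1,w_2,\ldots,w_d).
\end{equation}
For $\tau\ne0$, this is a multiple of the evaluation at $\tau w$. So the restrictions of the elements of $\Gamma_1$ are dense in $\cH|_U\cap\Lambda'_1$, and Lemma \ref{add} gives $({\rm T}_2)$ at $X$.

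An element of $\cH|_U$ that vanishes on $\ker\xi$ has the form $2\xi\eta$, where $\eta$ solves the linearization of \eqref{binom}. The same recursion determines $\eta$ from its values on $x_1,\ldots,x_d,x_1^2$. These $d+1$ values are local coordinates on the family \eqref{param}, so $\eta$ is tangent to that family. Hence $\cH|_U$ satisfies $({\rm T}_1)$ at $\xi^2$. We have now verified $({\rm H}_2)$ throughout $\Gamma_2$.

\medskip\noindent
{\bf Step 3: failure for $r=3$.} Keep $X=e_{p_1}$ and $x_0=1$. Let $\mu_0(F)$ be the sum of the coefficients of $x_1^2$ and $x_2^2$ in $F$, and let $\mu'(F)$ be the coefficient of $x_1^2x_2$. The form $v:=H_{\mu_0}|_U$ is PSD of rank two. Its kernel is spanned by the monomials other than $1,x_1,x_2$, and $H_{\mu'}$ vanishes there. If $({\rm E}_3)$ held at $X$, then Lemma \ref{linearize}, applied twice, would give $({\rm T}_2)$ for $\cH|_U$ at $v$. So, along some sequence $t\downarrow0$, there would be functionals $\mu=\mu_0+t\mu'+o(t)$ with $H_\mu|_U$ of rank two. The Schur complement of the block indexed by $x_1,x_2$ then vanishes. For monomials $f,g$ of degree two, this means that
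\[
 \mu(fg)=b(f)^{\mathbb{T}}(I+o(1))\,b(g),\quad{\rm where}\ \ b(f):=(\mu(x_1f),\mu(x_2f))^{\mathbb{T}}.
\]
Up to $o(t)$ we have $b(x_1x_2)=(t,0)^{\mathbb{T}}$, $b(x_1^2)=(0,t)^{\mathbb{T}}$ and $b(x_2^2)=0$. The choice $f=g=x_1x_2$ gives $\mu(x_1^2x_2^2)=t^2+o(t^2)$. The choice $f=x_1^2$, $g=x_2^2$ gives $\mu(x_1^2x_2^2)=o(t^2)$, a contradiction.
\end{proof}

\begin{remark}\label{fail}\rm
{\bf(a)} In the calm cases of both examples, \eqref{trans} fails at every point of $\Gamma_r$ once $a\ge r+2$. To see this, let $X$ have rank $r$, and choose a nonzero form $h$ of degree $a-2$ that vanishes at the points of its $r$ atoms. Then $hx_0^2$, $hx_0x_1$ and $hx_1^2$ lie in $\ker X$; in Example \ref{hankel} we place them in the first component. On symmetric bilinear forms, the functional
\[
 H\mapsto H(hx_0^2,hx_1^2)-H(hx_0x_1,hx_0x_1)
\]
is nonzero and vanishes on both $\cH$ and $\T_{\Lambda_r}(X)$. So \eqref{trans} fails at $X$. The points of rank $r$ are dense in $\Gamma_r$, and the failure of \eqref{trans} passes to limits.

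\medskip\noindent
{\bf(b)} In these examples $\N_\cH(\oX)+\N_{\Lambda_r}(\oX)$ is orthogonal to $\oX$. Hence \eqref{relative} holds for every set $\Delta=\{X\,|\,\langle B,X\rangle=1\}$. The calmness assertions therefore remain true after fixing the trace or the total mass.
\end{remark}

\section{Applications of the criterion}\label{sec4}

Throughout this section, $\Xi$ is a closed analytic submanifold and \eqref{qual} holds at every point of $\Omega$. This covers all affine sets and, after the reduction in Corollary \ref{convex}, all spectrahedra.

\subsection{Global exact penalties and equivalent DC surrogates}\label{sec4.1}

\begin{theorem}\label{penalty}
The following are equivalent:
\begin{itemize}
\item[(i)] $\Xi$ satisfies $({\rm H}_r)$ at every point of $\Gamma_r$;
\item[(ii)] for each $1\le j\le r$ with $\Gamma_j\ne\emptyset$ and each coercive locally Lipschitz function $f$, the two problems in \eqref{prob} have the same global solutions for all large $\rho$.
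\end{itemize}
\end{theorem}
\begin{proof}
By \cite[Theorem 4.1]{QPL}, the conclusion in (ii) holds for an index $j$ if $\cS_j$ is calm at $0$ for every point of $\Gamma_j$. So (i) implies (ii) by Theorem \ref{calmness}(i). Conversely, let $1\le j\le r$ and $\oX\in\Gamma_j$, and take
\[
 f(X):=\big(\max\{\|X-\oX\|-1,0\}\big)^2-\dist(X,\Gamma_j).
\]
Then $\oX$ minimizes $f$ on $\Gamma_j$, with value $0$. By (ii), $f+\rho\theta_j\ge0$ on $\Omega$ for some $\rho$. This is \eqref{calm} on the unit ball around $\oX$. For $j=0$, \eqref{calm} is trivial. Theorem \ref{calmness}(ii) now gives (i).
\end{proof}

The equivalent DC surrogates of \cite[Theorem 4.4]{QPL} for the rank regularized problem were obtained under the hypothesis that $\cS_1,\ldots,\cS_n$ are calm at $0$ for all their feasible points. By Theorem \ref{calmness}, this hypothesis holds if and only if $({\rm H}_n)$ holds throughout $\Omega$.

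\subsection{Linear convergence at rank-deficient points}\label{sec4.2}

In \cite{QPL}, condition \eqref{trans} was also used to obtain a Kurdyka--{\L}ojasiewicz (KL) inequality. That conclusion survives without transversality.

\begin{theorem}\label{AP}
Let $\oX\in\Gamma_r$ have rank $k$, and suppose that $\cS_k,\ldots,\cS_r$ are calm at $0$ for $\oX$. Then alternating projections between $\Xi$ and $\Lambda_r$, started near $\oX$, converge R-linearly to a point of $\Gamma_r$. Moreover, with $\delta$ denoting indicator functions,
\[
 F(X,Y):=\tfrac12\|X-Y\|^2+\delta_\Xi(X)+\delta_{\Lambda_r}(Y)
\]
has the KL property of exponent $1/2$ at $(\oX,\oX)$.
\end{theorem}
\begin{proof}
By Theorems \ref{calmness} and \ref{main}, a parametrization $\Phi$ of $\Xi$ satisfies $({\rm I}_r)$. Note that $\|\Phi'(u)^*W\|\le\|\Phi'(u)\|\,\dist(W,\N_\Xi(\Phi(u)))$. So there is $\gamma>0$ such that
\[
 \dist(X-Y,-\N_\Xi(X))+\dist(X-Y,\N_{\Lambda_r}(Y))\ge\gamma\|X-Y\|
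\]
for all $X\in\Xi$ and $Y\in\Lambda_r$ near $\oX$. Thus the two sets are intrinsically transversal at $\oX$, which implies local R-linear convergence of alternating projections \cite{DIL}. The same inequality gives $\dist(0,\partial F(X,Y))\ge\gamma\sqrt{F(X,Y)}$.
\end{proof}

\section{Conclusions}\label{sec5}

For analytic rank constraint systems, the hereditary Abadie condition at one point is equivalent to Lipschitz error bounds for all ranks up to $r$, and also to intrinsic transversality for these ranks. This gives an exact calmness criterion for analytic manifolds and spectrahedra, and it locates the first rank at which calmness is lost. For a general closed set our criterion extends those of \cite{QPL} but is only sufficient. A characterization of the calmness of a single $\cS_r$ at a rank-deficient point, when calmness fails for a lower rank, remains open. By Remark \ref{sharp}(a), it must use more than tangent cones.

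\bigskip
\noindent{\bf\large Appendix}

\begin{alemma}\label{rigid}
Let $\varphi(w,\pi)$ be analytic near the origin, where $w$ may be absent, and let $O$ be a nonempty open subset of the $\pi$-space. Suppose that for every small $w$ and every $\pi\in O$ there are $t_\nu\downarrow0$ and $(w_\nu,\pi_\nu)\to(w,\pi)$ with $\varphi(w_\nu,t_\nu\pi_\nu)=0$. Then $\varphi\equiv0$ near the origin.
\end{alemma}
\begin{proof}
If not, write $\varphi=\sum_{i\ge s}\varphi_i$, where $\varphi_i(w,\pi)$ is a homogeneous polynomial of degree $i$ in $\pi$ and $\varphi_s\not\equiv0$. Then $0=t_\nu^{-s}\varphi(w_\nu,t_\nu\pi_\nu)\to\varphi_s(w,\pi)$. So $\varphi_s(w,\cdot)$ vanishes on $O$ for every small $w$, and hence $\varphi_s\equiv0$. This is a contradiction.
\end{proof}

The last lemma is a known consequence of the flat extension theorem, included for completeness.

\begin{alemma}\label{flat}
Let $a\ge2$. A PSD form $H_\mu$ on $R_a$ of rank $k\in\{1,2\}$ is a sum of $k$ forms $e_p$.
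\end{alemma}
\begin{proof}
The powers of linear forms span $R_a$. So the homogeneous mapping $L\mapsto L^a$ from $R_1$ to $R_a/\ker H_\mu\cong\mathbb{R}^k$ has linearly independent components. Its derivative is surjective somewhere. This is clear for $k=1$. For $k=2$, if the gradients of the two components were everywhere dependent, Euler's identity would make their ratio locally constant. Thus $L^{a-1}R_1\subseteq LR_{a-1}$ maps onto $R_a/\ker H_\mu$ for some $L$. Take $L$ as the coordinate $x_0$ and set $x_0=1$. The moment matrices of orders $a-1$ and $a$ then both have rank $k$. By the flat extension theorem of Curto and Fialkow \cite{CF}, a PSD moment matrix with this property is the moment matrix of a positive measure with $k$ atoms.
\end{proof}

\end{document}
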